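# Inapproximability of the Error Exponent for Maximum-Likelihood Learning of Markov Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—The problem of evaluating the error exponent of the Chow-Liu algorithm for a given discrete tree distribution is studied. Tan, Anandkumar, Tong and Willsky expressed this exponent as the smallest of polynomially many crossover rates, each given by a non-convex program. They also proposed a closed-form approximation for the very noisy regime. We ask how accurate any efficiently computable approximation can be. For an alphabet of size $k$, we prove that it is NP-hard to approximate the exponent within a factor $c\log k$, even for very noisy Markov chains on four nodes. For a single crossover rate we find the best achievable factor up to a lower-order term in its exponent. If all relevant probabilities are at least $\exp(-B)$, a Hellinger distance formula is accurate within a factor $O(B)$, and a factor $B^{1-\gamma}$ is NP-hard for every $\gamma>0$.

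**Index Terms**—Chow-Liu algorithm, Crossover rate, Error exponent, Hardness of approximation, Hellinger distance, Tree-structured distributions.

## I. Introduction

Learning the graph of a multivariate distribution from samples is a basic task in statistics. When the graph is a tree, the maximum-likelihood estimate is a maximum-weight spanning tree for the empirical mutual informations [2]. Tan, Anandkumar, Tong and Willsky [1] found the exponential rate $K_P$ at which its error probability decays under a distribution $P$.

A formula for $K_P$ is most useful if it can be evaluated, and two results of [1] address this. The first replaces a search over all trees on $d$ nodes by the computation of $O(d^3)$ *crossover rates*, each involving at most four variables. Every such rate is still a non-convex program, which [1] treats by local search from several starting points. The second result approximates each rate by a signal-to-noise ratio (SNR), with an additive error that vanishes in the *very noisy* regime. The rates themselves vanish in that regime, so it is the relative error that matters for predicting sample sizes.

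This leads to three questions. Can the non-convex programs be solved efficiently? If not, is there a better closed form, accurate within a constant factor at least for very noisy distributions? What accuracy can be guaranteed for all distributions? We show that the first two answers are negative unless $\mathrm P=\mathrm{NP}$, and we answer the third for crossover rates.

### A. Main Contributions

Let $k$ be the alphabet size, and let $\exp(-B)$ be the smallest probability in any marginal on at most four nodes.

First, we prove that $K_P$ is NP-hard to approximate within a factor $c\log k$, for an absolute constant $c>0$ (Theorem 4). The hard instances are very noisy chains on four nodes. Thus the reduction to four variables in [1] cannot be completed to an algorithm that is polynomial in the alphabet size, even if a large constant factor is tolerated.

Second, we prove that a single crossover rate is NP-hard to approximate within $k^\alpha B^{1-\gamma}$, for all fixed $\alpha,\gamma>0$ (Theorem 7). The same construction shows unconditionally that the SNR formula has unbounded relative error in the very noisy limit on a seven-letter alphabet.

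Third, we give a closed form that approximates every crossover rate, and hence $K_P$, within a factor $49(2+B)$ (Theorem 1). By Theorem 7, the power of $B$ in this guarantee for crossover rates is optimal.

### B. Related Work

Explicit evaluations of the exponent are known for special families. Tan, Anandkumar and Willsky [3] studied Gaussian trees, and Tandon, Tan and Zhu [4] obtained an exact formula for homogeneous zero-field Ising trees. Finite-sample guarantees for the Chow-Liu algorithm appear in [5]–[7]. Daskalakis and Pan [6] control the mistakes of the algorithm on binary trees through the Hellinger distance to a rearranged chain. Theorem 1 uses the same quantity, together with subadditivity in the spirit of [8] and a divergence comparison from [9]. We regard it mainly as the benchmark for the lower bounds.

We know of no earlier hardness result for $K_P$ or for crossover rates. The closest results concern other information measures. Kovačević, Stanojević and Šenk [10] proved hardness of entropy minimization over couplings. Bruno and Vaccaro [11], [12] recently proved hardness for common information, the information bottleneck and the privacy funnel, with additive gaps that are inverse polynomial in the alphabet size. The least divergence from a product distribution to a given one is studied in [13]. For the uniform distribution on the edges of a bipartite graph, that quantity encodes the maximum edge biclique, which Manurangsi [14] showed to be hard under the Small Set Expansion Hypothesis. Our reductions do not use bicliques, assume only $\mathrm P\ne\mathrm{NP}$, and give growing multiplicative gaps.

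We borrow the PCP theorem on expanders [15] and the inner-product extractor [16]. Rounding a joint distribution to local strategies by a divergence bound is familiar from parallel repetition [17]. The link between entropy and covering used for Theorem 7 is in the spirit of [18].

### C. Paper Outline

Section II fixes the model, and Section III gives the closed form. Section IV develops two tools for the reductions. Sections V and VI contain the hardness results, and Section VII lists open problems. The longer proofs are in the appendices.

## II. System Model and Problem Statement

### A. Tree Models and Crossover Rates

Let $P$ be a strictly positive distribution on $\mathcal X^d$, where $|\mathcal X|=k$. We assume that $P$ is Markov on a spanning tree $T_P$ and that no edge marginal is a product distribution. Logarithms are natural.

A pair $(e,e')$ is *admissible* if $e'$ is a non-edge and $e$ lies on the path of $T_P$ joining the endpoints of $e'$. Its *information gap* under a distribution $Q$ and its *crossover rate* are
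$$G_{e,e'}(Q):=I(Q_e)-I(Q_{e'}),\qquad J_{e,e'}:=\min\{D(Q\|P):G_{e,e'}(Q)\le0\}.$$
The minimum is unchanged if $P$ is replaced by its marginal $P_{e,e'}$ on the three or four nodes of $e\cup e'$.

**Fact 1** ([1, Theorems 2 and 5]). *The probability that the Chow-Liu tree of $n$ independent samples differs from $T_P$ is $\exp(-nK_P+o(n))$, where $K_P$ is the minimum of $J_{e,e'}$ over admissible pairs.*

As in [1], a pair is *$\epsilon$-very noisy* if $\|P_e-P_{e'}\|_\infty<\epsilon$.

A *chain* will mean a distribution that is Markov on $1-2-3-4$. It has seven admissible pairs. In the three *middle pairs*, $e=23$ and $e'\in\{13,24,14\}$. In the four *outer pairs*, $e$ is $12$ or $34$.

### B. Problem Statement

The input consists of $T_P$ and the edge marginals of $P$, given as tables of rational numbers in binary. An algorithm approximates a quantity $K$ *within a factor* $F$ if its output lies in $[K/F,K]$. We seek the factors attainable in polynomial time for $K_P$ and $J_{e,e'}$.

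### C. Elementary Inequalities

Write $\mathsf h(Q,R):=\|\sqrt Q-\sqrt R\|_2$ for the Hellinger distance. It does not increase when both distributions are passed through the same map. For every event $A$,
$$\mathrm{TV}(Q,R)\le \mathsf h(Q,R)\le\sqrt{D(Q\|R)},\qquad \big|\sqrt{Q(A)}-\sqrt{R(A)}\big|\le\sqrt{D(Q\|R)}.\tag{1}$$
By data processing,
$$Q(A)=1\quad\Longrightarrow\quad D(Q\|R)\ge-\log R(A)\ge R(A^c).\tag{2}$$
Taking $R$ to be the product of the marginals of a bivariate $Q$ gives
$$Q(x=x_0,\,y=y_0)=0\quad\Longrightarrow\quad I(x;y)\ge Q(x=x_0)\,Q(y=y_0).\tag{3}$$

## III. A Closed-Form Approximation

Fix an admissible pair. The marginal $P_{e,e'}$ is Markov on a path $T$ that contains $e$ and whose ends are the endpoints of $e'$. Let $T'$ be obtained from $T$ by deleting $e$ and inserting $e'$. Let $P'$ be the distribution that is Markov on $T'$ and agrees with $P$ on every edge of $T'$. Define
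$$J^{\mathsf h}_{e,e'}:=\mathsf h(P_{e,e'},P')^2,\qquad K_P^{\mathsf h}:=\min_{(e,e')\text{ admissible}}J^{\mathsf h}_{e,e'}.$$

**Theorem 1 (Hellinger Approximation).** *Every admissible pair satisfies*
$$\tfrac1{49}J^{\mathsf h}_{e,e'}\le J_{e,e'}\le(2+B)J^{\mathsf h}_{e,e'}.$$
*Consequently $\frac1{49}K^{\mathsf h}_P\le K_P\le(2+B)K_P^{\mathsf h}$.*

*Proof:* (Sketch) A distribution that causes the crossover is at least as close to the models on $T'$ as it is to $P$. This gives the lower bound. The distribution $P'$ causes the crossover, which gives the upper bound. The full proof is in Appendix A. ∎

The rational number $\sum(P_{e,e'}-P')^2/(P_{e,e'}+P')$ is within a factor two of $J^{\mathsf h}_{e,e'}$. Hence a factor $O(B)$ is attainable in polynomial time.

## IV. Small Gaps That Are Costly to Close

Both reductions use an information gap of order $p^2$ that survives every perturbation of divergence less than a small multiple of $p$. One forbidden pair of rare symbols creates such a gap. We allow zero probabilities at first and remove them in Lemma 3.

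### A. A Chain with One Forbidden Pair

Let $p\le1/5$. Take independent Bernoulli($p$) bits $a,b,b',a'$ and condition on $(b,b')\ne(1,1)$. Let $P^{(0)}$ be the law of the chain
$$x_1=a,\qquad x_2=(a,b),\qquad x_3=(a',b'),\qquad x_4=a'.$$

**Lemma 2 (Stable Gap).** *We have $G_{23,14}(P^{(0)})\le2p^2$. If $D(Q\|P^{(0)})\le p/8$, then $G_{e,e'}(Q)\ge p^2/64$ for middle pairs and $G_{e,e'}(Q)\ge p/8$ for outer pairs.*

*Proof:* The first gap equals $I(b;b')\le-\log(1-p^2)\le2p^2$.

Each of the five outcomes with at most one nonzero bit has $P^{(0)}$-probability at least $p/2$. By (1), it has $Q$-probability at least $p/8$. Under $Q$, inequality (3) gives
$$G_{23,14}\ge G_{23,13}=I(b;x_3\mid a)\ge Q(a=0)\,I(b;b'\mid a=0)\ge Q(a=0,b=1)\,Q(a=0,b'=1)\ge \frac{p^2}{64}.$$
The binary entropy of $t$ is at least $\min\{t,1-t\}$, so
$$G_{12,14}\ge G_{12,13}=H(a\mid x_3)\ge\min_{i\in\{0,1\}}Q\big(a=i,\,x_3=(0,0)\big)\ge \frac p8.$$
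The other three pairs follow by symmetry. ∎

### B. Restoring Strict Positivity

Let $\bar P$ be a chain on $\mathcal X^4$ whose smallest positive probability is $\mu$. Its *$M$-smoothing* $P$ is obtained by mixing the law of $x_1$ and every transition row with the uniform distribution, which receives weight $2^{-M}$. Rows belonging to symbols of probability zero are taken to be uniform.

**Lemma 3 (Smoothing).** *For each $\kappa\in(0,1)$ there is a constant $C$ with the following property. If $p\le1/2$ and $M\ge C\,[\,p^{-1}\log(k/p)+\log(1/\mu)\,]$, then:*

*(a) $P$ is a strictly positive chain with $B\le4(M+\log k)$ and $\mathrm{TV}(P,\bar P)\le p^2$. Moreover, $D(Q\|P)\le D(Q\|\bar P)+p^2$ for all $Q$.*

*(b) If an edge marginal of $\bar P$ vanishes at a pair of symbols that each have positive probability, then that edge marginal of $P$ is not a product.*

*(c) If $G_{e,e'}(Q)\ge\kappa p^2$ whenever $D(Q\|\bar P)\le\kappa p$, then the crossover rate of $P$ satisfies $J_{e,e'}\ge\kappa p/3$.*

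*Proof:* See Appendix B. ∎

## V. Hardness of the Error Exponent

**Theorem 4 (Inapproximability of $K_P$).** *There are constants $c,c'>0$ such that, unless $\mathrm P=\mathrm{NP}$, the following hold for strictly positive chains on four nodes.*

*(a) No polynomial-time algorithm approximates $K_P$ within a factor $c\log k$ for all large $k$. This remains true when $B=O(\log^2k)$ and every admissible pair is $O(1/\log k)$-very noisy.*

*(b) No polynomial-time algorithm computes $K_P$ with additive error at most $c'$.*

We mix $P^{(0)}$ with a second chain, of weight $\Theta(p^2)$, that encodes a constraint satisfaction problem. A satisfying assignment cancels the gap of $P^{(0)}$ at cost $O(p^2)$. Without one, each of the seven crossovers costs $\Omega(p)$.

### A. Games on Expanders

A *game* consists of a simple bipartite graph $(U,V,E)$, a label set $\Sigma$, and a nonempty set of allowed label pairs for each edge. A labeling of the vertices *violates* an edge if it gives the endpoints a pair that is not allowed.

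**Lemma 5 (Hard Games).** *There are constants $\Delta_1,\Delta_2\ge2$ and $\lambda,\zeta\in(0,1)$, and a finite set $\Sigma$, with the following property. Consider games with all left degrees $\Delta_1$ and all right degrees $\Delta_2$ in which a uniformly random edge $(u,v)$ satisfies*
$$\mathrm{Cov}\big(f(u),g(v)\big)\le\lambda\sqrt{\mathrm{Var}f(u)\,\mathrm{Var}\,g(v)}\quad\text{for all }f,g.\tag{4}$$
*It is NP-hard to distinguish YES games, in which some labeling violates no edge, from NO games, in which every labeling violates at least a fraction $\zeta$ of the edges.*

*Proof:* This is a routine consequence of [15]. See Appendix C. ∎

### B. The Chain Associated with a Game

Put $\Delta:=\Delta_1\Delta_2$ and $\delta:=(1-\lambda)\zeta^2/36$. Fix a dyadic rational $\rho$ with
$$\exp(\delta/3)\le\rho\Delta\le \exp(\delta/2).\tag{5}$$
Fix a finite field $\mathbb F$ of characteristic two and a set $A\subset\mathbb F$ with $0\in A$ and $|A|=\rho|\mathbb F|$. For an integer $m$, call two *seeds* $s,s'\in\mathbb F^m$ *compatible* if $\langle s,s'\rangle\in A$. At least a fraction $\rho$ of all seed pairs are compatible.

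Define a reference chain $\Pi$ as follows. Draw an edge $(u,v)$, labels $\sigma,\tau\in\Sigma$ and seeds $s,s'$, all uniformly and independently. Set
$$x_2=(u,\sigma,s),\qquad x_3=(v,\tau,s').$$
Then let $x_1$ be a uniform edge at $u$ and, independently, let $x_4$ be a uniform edge at $v$.

Let $P^{(1)}$ be $\Pi$ conditioned on the event that $(\sigma,\tau)$ is allowed on $(u,v)$ and the seeds are compatible. This event depends only on $(x_2,x_3)$, so $P^{(1)}$ is a chain.

**Proposition 6 (Cost of a Negative Gap).** *There are constants $C_1$ and $m_0$ such that the following hold for $m\ge m_0$.*

*(a) For a YES game, some $Q^*$ has $G_{23,14}(Q^*)\le-\delta/3$ and $D(Q^*\|P^{(1)})\le C_1$.*

*(b) For any game, every admissible pair and every $Q\ll P^{(1)}$ satisfy $G_{e,e'}(Q)\ge-\log\Delta$.*

*(c) For a NO game, every middle pair and every $Q\ll P^{(1)}$ satisfy*
$$G_{e,e'}(Q)\ge-\frac{C_1}{m}\,D(Q\|P^{(1)}).$$

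*Proof:* (Sketch) Unless $D(Q\|P^{(1)})$ is of order $m$, the seeds add nearly $\log(1/\rho)$ to $I(x_2;x_3)$. The choices of $x_1$ and $x_4$ can recover at most $\log\Delta_1$ and $\log\Delta_2$ of this amount, so by (5) both must be used almost fully. Expansion then forces $(u,v)$ to be nearly uniform on $E$. The remaining slack is so small that each label must depend essentially only on its own vertex, and this yields a good labeling. The full proof is in Appendix D. ∎

### C. Proof of Theorem 4

Fix $\kappa>0$ so small that
$$\kappa\le\tfrac1{16},\qquad (C_1+1)\kappa\le\tfrac1{128},\qquad(4\log\Delta+1)\kappa\le\tfrac1{16}.$$
Put $p:=1/m$ and $\eta:=12p^2/\delta$. Enlarge $m_0$ so that $m\ge m_0$ implies $p\le1/5$ and $\eta\le\kappa p$. Place $P^{(0)}$ and $P^{(1)}$ on disjoint parts of an alphabet of size $k=4+|E||\Sigma||\mathbb F|^m$, and set
$$\bar P:=(1-\eta)P^{(0)}+\eta P^{(1)}.$$
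Every node reveals the component, so $\bar P$ is a chain. Every $Q\ll\bar P$ has the form $(1-t)Q^{(0)}+tQ^{(1)}$ with $Q^{(i)}\ll P^{(i)}$. The entropy of the component indicator cancels in each gap, which gives
$$G_{e,e'}(Q)=(1-t)G_{e,e'}(Q^{(0)})+t\,G_{e,e'}(Q^{(1)}).\tag{6}$$
The chain rule gives
$$D(Q\|\bar P)=D\big(\mathrm{Ber}(t)\|\mathrm{Ber}(\eta)\big)+(1-t)D(Q^{(0)}\|P^{(0)})+t\,D(Q^{(1)}\|P^{(1)}).\tag{7}$$

Let $P$ be the smoothing of $\bar P$ from Lemma 3. Since $\mu\ge k^{-O(1)}$, we may take $M=O(m\log k)$. The tables of $P$ can then be written in time polynomial in $k$. By Lemma 3(b), no edge marginal is a product.

*Step 1 (YES games).* Take $Q=(1-\eta)P^{(0)}+\eta Q^*$. By (6), Lemma 2 and Proposition 6(a),
$$G_{23,14}(Q)\le2p^2-\eta\delta/3<0.$$
By (7) and Lemma 3(a),
$$K_P\le C_1\eta+p^2=C_2/m^2,\qquad C_2:=12C_1/\delta+1.\tag{8}$$

*Step 2 (NO games).* Suppose $D(Q\|\bar P)\le\kappa p$. By (1), $t\le(\sqrt\eta+\sqrt{\kappa p})^2\le4\kappa p\le1/2$. By (7),
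$$D(Q^{(0)}\|P^{(0)})\le p/8,\qquad t\,D(Q^{(1)}\|P^{(1)})\le\kappa p.$$
Apply Lemma 2 and Proposition 6 to the two terms of (6). For middle pairs we obtain
$$G_{e,e'}(Q)\ge \frac{p^2}{128}-\frac{C_1\kappa p}{m}\ge\kappa p^2.$$
For outer pairs we obtain
$$G_{e,e'}(Q)\ge \frac p{16}-4\kappa p\log\Delta\ge\kappa p^2.$$
Lemma 3(c) therefore applies to all seven pairs, and
$$K_P\ge\frac{\kappa}{3m}.\tag{9}$$

*Step 3 (Choice of $m$).* For (a), take $m=m_0+\lceil\log|E|\rceil$. Then $k$ is polynomial in $|E|$, $m=\Theta(\log k)$ and $B=O(\log^2k)$. The ratio between the bounds (9) and (8) is $\Theta(\log k)$. Use one letter for the all-zero value of each node under $P^{(0)}$. With probability at least $1-4p-\eta-p^2>1-5p$, all four nodes show this letter. Hence every pair is $5p$-very noisy.

For (b), fix a constant $m\ge m_0$ with $C_2/m^2<\kappa/(3m)$, and let $c'$ be one third of the difference. ∎

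## VI. Hardness of a Single Crossover Rate

The Euclidean approximation of [1] is made separately for each crossover rate. For that task the lower bound is much larger, and it matches Theorem 1.

**Theorem 7 (Inapproximability of $J_{e,e'}$).** *Fix $\alpha>0$ and $\gamma\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $J_{23,14}$ for strictly positive chains within a factor $O(k^\alpha B^{1-\gamma})$. This remains true when the pair is $k^{-\alpha}$-very noisy.*

*Proof:* (Sketch) We reduce from Vertex Cover. On a rare event marked by $x_2$, the variable $x_3$ is an edge of a graph, $x_4$ is one of its endpoints, and $x_1$ is an index in $\{1,\dots,\ell\}$. A cover of size $\ell$ lets $x_1$ determine $x_4$ while $x_3$ stays uniform on the edges. This is just enough to overcome the gap created by a forbidden pair. The full proof is in Appendix E. ∎

**Remark 1 (Relative Error of the SNR Formula).** The approximation in [1, Theorem 8] is
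$$\tilde J_{e,e'}=\frac{G_{e,e'}(P)^2}{2\,\mathrm{Var}(s_e-s_{e'})},$$
where $s_e$ is the information density of $P_e$. Apply the construction of Appendix E to a triangle with $\ell=1$, so that $k=7$, and let $p\to0$. The pair $(23,14)$ is $2p$-very noisy, and $J_{23,14}\ge p/192$.

By (15), $G_{23,14}(\bar P)=O(p^2)$. On the event $x_2=*$, which has probability $36p^2$, we have $s_{23}-s_{14}=\log(5/2)$. Smoothing changes these quantities by amounts exponentially small in $1/p$. The variance is therefore $\Omega(p^2)$, so $\tilde J_{23,14}=O(p^2)$ and $J_{23,14}/\tilde J_{23,14}\to\infty$. This is consistent with [1], which asserts only that the difference tends to zero.

## VII. Conclusion and Open Problems

Running the Chow-Liu algorithm takes polynomial time, but predicting its error exponent within a factor $c\log k$ is NP-hard on four nodes. For individual crossover rates, the best polynomial-time factor in terms of $B$ is $B^{1-o(1)}$, and a Hellinger distance attains $O(B)$. Both lower bounds hold in the very noisy regime.

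Two questions remain. For $K_P$ itself our bounds do not match: on the instances of Theorem 4, the best factor lies between $\Omega(\log k)$ and $O(\log^2k)$. We do not know whether a factor polylogarithmic in $k$ is attainable for all values of $B$. Also, both reductions use a crossover between disjoint node pairs, so they leave open the best factor for stars, including the three-node chain.

## Appendix A: Proof of Theorem 1

Write $P$ for $P_{e,e'}$. For a distribution $Q$ and a tree $S$, let $Q_S$ be the distribution that is Markov on $S$ and has the same marginals as $Q$ on the edges of $S$. Thus $P'=P_{T'}$. By [2], $Q_S$ minimizes $D(Q\|\cdot)$ among distributions Markov on $S$, and
$$D(Q\|Q_S)=\sum_iH(Q_i)-H(Q)-\sum_{f\in S}I(Q_f).\tag{10}$$

*Step 1:* We show that $\mathsf h(P_{T'},Q_{T'})\le5\,\mathsf h(P,Q)$ for every $Q$. Build $T'$ from one edge by attaching at most two leaves. The first edge contributes at most $\mathsf h(P,Q)$. Let $R$ and $R'$ be the marginals of $P_{T'}$ and $Q_{T'}$ on the nodes built so far, and attach $j$ to $i$. Undefined conditional laws may be chosen arbitrarily. By the triangle inequality,
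$$\mathsf h(RP_{j|i},R'Q_{j|i})\le \mathsf h(P_{ij},P_iQ_{j|i})+\mathsf h(R,R')\le \mathsf h(P_{ij},Q_{ij})+\mathsf h(Q_i,P_i)+\mathsf h(R,R').$$
Each leaf therefore adds at most $2\,\mathsf h(P,Q)$.

*Step 2:* Suppose $G_{e,e'}(Q)\le0$. By (10), $D(Q\|Q_{T'})\le D(Q\|Q_T)\le D(Q\|P)$. Using (1) and Step 1,
$$\mathsf h(P,P')\le \mathsf h(P,Q)+\mathsf h(Q,Q_{T'})+\mathsf h(Q_{T'},P_{T'})\le7\sqrt{D(Q\|P)}.$$
This proves the lower bound.

*Step 3:* The path in $T'$ between the endpoints of $e$ contains $e'$. Data processing gives $G_{e,e'}(P')\le0$, so $J_{e,e'}\le D(P'\|P)$. For $y>0$,
$$2y^2\log y-y^2+1\le(2+2\log^+y)(y-1)^2.$$
Indeed, the right side minus the left side vanishes at $y=1$ together with its derivative. Its second derivative is $-4\log y\ge0$ for $y<1$, and $6-4/y-2/y^2\ge0$ for $y>1$. Substitute $y^2=P'(x)/P(x)\le\exp(B)$ and average over $P$. This gives $D(P'\|P)\le(2+B)\,\mathsf h(P,P')^2$. ∎

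## Appendix B: Proof of Lemma 3

Put $\xi:=2^{-M}$. For large $C$ we have $\xi\le\kappa\mu^2p^2/100$. By construction, $P$ is the sum of $(1-\xi)^4\bar P$ and a nonnegative measure of mass at most $4\xi$, and $P\ge(\xi/k)^4$. This proves (a).

For (b), the pair in question has $P$-probability at most $4\xi$. The product of its two marginal probabilities is at least $\mu^2/4>4\xi$.

For (c), put $t_0:=\kappa_0p^2/\log(k/p)$. We have $1+\log(k/t_0)\le(4+\log(1/\kappa_0))\log(k/p)$. So we may choose $\kappa_0\in(0,1)$, depending only on $\kappa$, such that $t_0\le1/2$ and
$$2t_0\big(1+\log(k/t_0)\big)<\kappa p^2.$$

Suppose $D(Q\|P)\le\kappa p/3$. Let $\Omega$ be the support of $\bar P$, and let $t:=Q(\Omega^c)$. Since $P(\Omega^c)\le4\xi$, data processing gives
$$D(Q\|P)\ge t\,\big[\log(t/(4\xi))-1\big].$$
If $t>t_0$ and $C$ is large, the right side is at least $t_0M/2\ge\kappa_0Cp/2>\kappa p/3$. Hence $t\le t_0$.

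Let $Q':=Q(\cdot\mid\Omega)$. The chain rule gives $D(Q'\|P(\cdot\mid\Omega))\le2\kappa p/3$. Also, $P(\cdot\mid\Omega)\le\frac{1+4\xi/\mu}{1-4\xi}\bar P$. Therefore
$$D(Q'\|\bar P)\le2\kappa p/3+12\xi/\mu\le\kappa p,$$
and the hypothesis gives $G_{e,e'}(Q')\ge\kappa p^2$.

Conditioning on the indicator of $\Omega$ changes a mutual information by at most the entropy of that indicator, which is at most $t(1+\log(1/t))$. So every node pair $f$ satisfies
$$|I(Q_f)-I(Q'_f)|\le t\big(1+\log(k/t)\big)\le t_0\big(1+\log(k/t_0)\big).$$
It follows that $G_{e,e'}(Q)>0$, which proves (c). ∎

## Appendix C: Proof of Lemma 5

The main theorem and the Preprocessing Lemma of [15] give the following statement.

**Fact 2.** *There are constants $\Delta_0$, $\lambda_0<1$ and $\zeta_0>0$, and a finite set $\Sigma_0$, for which the following problem is NP-hard. The input is a $\Delta_0$-regular multigraph with a binary constraint over $\Sigma_0$ on each edge. All nontrivial eigenvalues of its random walk have modulus at most $\lambda_0$. One must distinguish satisfiable instances from those in which every labeling violates at least a fraction $\zeta_0$ of the constraints.*

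An instance with an empty constraint is visibly unsatisfiable, so we may exclude such instances. Let $n$ be the number of vertices. Form the bipartite double cover, and join the two copies of each vertex by one further edge with an equality constraint. The resulting multigraph $\Gamma$ is $(\Delta_0+1)$-regular. Its nontrivial normalized singular values are at most $\lambda_1:=(\Delta_0\lambda_0+1)/(\Delta_0+1)$.

Let $U$ be the edge set of $\Gamma$ and $V$ its vertex set, and join each edge to its two endpoints. This graph is simple, with $\Delta_1=2$ and $\Delta_2=\Delta_0+1$. The two-step walk from $V$ is the lazy walk on $\Gamma$, so (4) holds with $\lambda=\sqrt{(1+\lambda_1)/2}$.

Take $\Sigma=\Sigma_0^2$. A label of $u\in U$ proposes values for its two endpoints, and a label of $v\in V$ is read through its first coordinate. A label pair on $(u,v)$ is allowed if the proposal satisfies the constraint of $u$ and agrees with the value of $v$. Satisfiable instances give YES games.

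Conversely, suppose a labeling violates a fraction $\beta$ of the game edges. The values on $V$ then violate at most $2\beta(\Delta_0+1)n$ edges of $\Gamma$. Label the original graph by the first copy. An original edge is violated only if one of its lifts, or the equality edge at one of its endpoints, is violated. So at most $2\beta(\Delta_0+1)^2n$ original edges are violated, out of at least $\Delta_0n/2$. We may take $\zeta=\zeta_0\Delta_0/(4(\Delta_0+1)^2)$. ∎

## Appendix D: Proof of Proposition 6

*Step 1 (Part (a)).* Fix a labeling that violates no edge. Let $Q^*$ be $\Pi$ conditioned on three events: $\sigma$ and $\tau$ are the labels of $u$ and $v$, the seeds are compatible, and $x_1=x_4=(u,v)$. Their intersection has $\Pi$-probability at least $\rho/(|\Sigma|^2\Delta)$. Since $P^{(1)}\ge\Pi$ on it,
$$D(Q^*\|P^{(1)})\le\log(|\Sigma|^2\Delta/\rho).$$
Under $Q^*$, the edge $(u,v)$ is uniform and independent of the seeds. Hence $I(x_1;x_4)=\log|E|$, while
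$$I(x_2;x_3)=I(u;v)+I(s;s')\le\log|E|-\log\Delta+\log(1/\rho).$$
By (5), $G_{23,14}(Q^*)\le-\delta/3$.

*Step 2 (Part (b)).* From now on, information quantities are computed under an arbitrary $Q\ll P^{(1)}$. We have $H(x_1\mid u)\le\log\Delta_1$ and $H(x_4\mid v)\le\log\Delta_2$. For a middle pair,
$$I(Q_{e'})\le I(x_1,x_2;x_3,x_4)\le I(x_2;x_3)+\log\Delta.$$
For $e=12$, we have $I(Q_{e'})\le H(x_1)\le I(x_1;x_2)+\log\Delta_1$. The case $e=34$ is symmetric.

*Step 3 (A NO game forces a deficit).* Write $y=(u,\sigma)$ and $z=(v,\tau)$, and let $\pi$ be the uniform law on $E$. Define
$$\begin{aligned}\theta_1&:=\log\Delta_1-H(v\mid u)=D(Q_{uv}\|Q_u\pi_{v|u}),\\ \theta_2&:=\log\Delta_2-H(u\mid v)=D(Q_{uv}\|Q_v\pi_{u|v}),\\ \theta_3&:=I(y;z)-I(u;v)=D(Q_{yz}\|Q_{uv}Q_{\sigma|u}Q_{\tau|v}).\end{aligned}$$
We claim that $\max_i\theta_i\ge\delta$. Suppose that all three are smaller than $\delta$. In $L^2(\pi)$, consider the unit vectors
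$$F=\sqrt{Q_{uv}/\pi},\qquad f=\sqrt{Q_u/\pi_u},\qquad g=\sqrt{Q_v/\pi_v}.$$
By (1), $\|F-f\|^2\le\delta$ and $\|F-g\|^2\le\delta$. By (4),
$$(1-\lambda)\mathrm{Var}f\le\mathrm{Var}(f-g)\le\|f-g\|^2\le4\delta.$$
Since $0\le\mathbb Ef\le1$, we have $\|f-1\|^2=2-2\mathbb Ef\le2\mathrm{Var}f$. Thus
$$\mathrm{TV}(Q_{uv},\pi)\le\|F-1\|\le\sqrt\delta+\sqrt{\frac{8\delta}{1-\lambda}}\le4\sqrt{\frac{\delta}{1-\lambda}}=\frac{2\zeta}3.$$

Label the vertices independently, using $Q_{\sigma|u}$ on $U$ and $Q_{\tau|v}$ on $V$. Vertices of probability zero receive arbitrary labels. By (2), an edge drawn from $Q_{uv}$ is violated with probability at most $\theta_3$. A uniform edge is therefore violated with probability at most $\delta+2\zeta/3<\zeta$. This is impossible in a NO game, and the claim follows.

Next,
$$I(x_1;x_4)\le H(x_4)\le H(v)+\log\Delta_2=I(u;v)+\log\Delta-\theta_1.$$
By symmetry, $I(x_1;x_4)\le I(u;v)+\log\Delta-\theta_2$ as well. Combining these bounds with the claim gives
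$$I(y;z)-I(x_1;x_4)\ge\theta_3+\max\{\theta_1,\theta_2\}-\log\Delta\ge\delta-\log\Delta.\tag{11}$$

*Step 4 (The seeds carry information).* For a nontrivial additive character $\chi$ of $\mathbb F$, the $\pm1$ matrix $\chi(\langle s,s'\rangle)$ has orthogonal rows. Expand the indicator of $A$ in characters. The constant term is $\rho$, and the other coefficients have modulus at most one. So for nonnegative functions $\varphi,\psi$ and independent uniform seeds,
$$\mathbb E\big[\varphi(s)\psi(s')\mathbf 1\{\langle s,s'\rangle\in A\}\big]\le\rho\,\mathbb E\varphi\,\mathbb E\psi+|\mathbb F|\,2^{-m/2}\sqrt{\mathbb E\varphi^2\,\mathbb E\psi^2}.\tag{12}$$

Put $D_*:=D(Q\|\Pi)$. Every edge has an allowed label pair, so
$$D_*\le D(Q\|P^{(1)})+\log(|\Sigma|^2/\rho).$$
Draw $(y,z)$ from $Q$. Given $(y,z)$, draw $s\sim\nu$ and $s'\sim\nu'$ independently. Here $\nu$ is either $Q_{s|y}$ or $Q_{s|yz}$, and $\nu'$ is either $Q_{s'|z}$ or $Q_{s'|yz}$. By the chain rule and convexity, each of these four kernels has average divergence at most $D_*$ from the uniform law.

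Let $\varphi$ be the density of $\nu$ with respect to the uniform law. Since $x\log x\ge-1$, we have $\mathbb E_\nu\log^+\varphi\le D(\nu\|\mathrm{unif})+1$. By Markov's inequality, the set $\{\varphi>\exp(m/4)\}$ has average $\nu$-mass at most $4(D_*+1)/m$. Once $\varphi$ is set to zero there, it has mean at most one and second moment at most $\exp(m/4)$. Treat $\nu'$ in the same way and apply (12). The result is
$$\Pr(s,s'\text{ compatible})\le\rho+\frac{8(D_*+1)}m+|\mathbb F|\,2^{-m/2}\exp(m/4).$$
The last term tends to zero as $m\to\infty$. Hence there are constants $c_1>0$ and $m_0$ such that this probability is at most $\rho\exp(\delta/2)\le\exp(\delta)/\Delta$ whenever $m\ge m_0$ and $D(Q\|P^{(1)})\le c_1m$.

Under $Q$ the seeds are always compatible. In this range, (2) therefore gives
$$I(x_2;x_3)-I(y;z)=D(Q_{23}\|Q_{yz}Q_{s|y}Q_{s'|z})\ge\log\Delta-\delta,\tag{13}$$
$$I(x_2;x_3)-I(y;x_3)=D(Q_{23}\|Q_{yz}Q_{s|y}Q_{s'|yz})\ge\log\Delta-\delta.\tag{14}$$

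*Step 5 (Part (c)).* Suppose $D(Q\|P^{(1)})\le c_1m$. Adding (11) and (13) gives $G_{23,14}(Q)\ge0$. Since $I(x_1;x_3)\le I(y;x_3)+\log\Delta_1$, inequality (14) gives $G_{23,13}(Q)\ge\log\Delta_2-\delta\ge0$. Symmetrically, $G_{23,24}(Q)\ge0$.

If instead $D(Q\|P^{(1)})>c_1m$, then (c) follows from (b) for any $C_1\ge(\log\Delta)/c_1$. ∎

## Appendix E: Proof of Theorem 7

It is NP-hard to decide whether a graph $(V,E)$ has a vertex cover of size at most $\ell$ [19]. We may assume $1\le\ell\le|V|$ and $L:=|E|\ge2$. Put $N:=|V|+L$. For an integer $r\ge1$, set
$$p:=(100N^3)^{-2r},\qquad t:=12Lp^2.$$

*Step 1 (Construction).* Define a symmetric matrix $W$ indexed by $E\sqcup V$. Set $W(f,v)=W(v,f)=1$ when $v$ is an endpoint of the edge $f$, and set $W(v,v)=2L-1-\deg v$. All other entries are zero. The row sums are $2$ on $E$ and $2L-1$ on $V$, and the total is some $Z\le2N^2$.

With probability $p$, let $(x_3,x_4)=(\circ,\circ)$. Otherwise draw $(x_3,x_4)$ from $W/Z$. The two variables have a common marginal $R$. It satisfies $R\ge1/(4N^2)$ on $E\sqcup V$, and for $f\in E$ and $v\in V$,
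$$\frac{R(f)}{R(v)}=\frac2{2L-1},\qquad\frac{R(v)}{R(E)}=1-\frac1{2L}.$$
Put $\eta:=t/R(E)=6Zp^2/(1-p)$. Then $\eta\le p/2\le1/(4L)$.

Given $x_3$, the variable $x_2\in\{0,\circ,*\}$ is drawn as follows.

- It equals $\circ$ with probability $p$ if $x_3\ne\circ$, and never if $x_3=\circ$.
- It equals $*$ with probability $\eta$ if $x_3\in E$, and never otherwise.
- It equals $0$ with the remaining probability.

If $x_2=*$, let $x_1$ be uniform on $\{1,\dots,\ell\}$. Otherwise let $x_1=0$. This defines a chain $\bar P$ with $\bar P(x_2=*)=t$. Embed it in an alphabet of size $k=N+1$, using the same letter for $0$ at nodes 1 and 2 and the same embedding at nodes 3 and 4.

Let $P$ be the smoothing from Lemma 3 with $\kappa=1/64$. Since $\mu\ge p^3$, we may arrange $B=O(p^{-1}\log(1/p))$. For fixed $r$, the construction takes polynomial time. Lemma 3(b) applies to the three edges, through the symbol pairs $(1,0)$, $(\circ,\circ)$ and $(\circ,v)$. Comparing both marginals with the law of $(0,x_3)$ under $\bar P$ gives
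$$\|P_{23}-P_{14}\|_\infty\le p+2t+2p^2<2p.$$

*Step 2 (A cover exists).* Let $v_1,\dots,v_\ell$ be a cover. For each edge $f$, choose an index $j(f)$ with $v_{j(f)}\in f$. Obtain $Q$ from $\bar P$ by setting $x_1=j(x_3)$ and $x_4=v_{j(x_3)}$ whenever $x_2=*$. Then $Q_{23}=\bar P_{23}$ and $D(Q\|\bar P)=t\log(2\ell)$.

Write $I(\bar P_{23})=\sum_{x_2}\bar P(x_2)D(\bar P_{3|x_2}\|R)$. The symbol $*$ contributes $t\log(1/R(E))$. The symbol $\circ$ contributes $-p(1-p)\log(1-p)\le p^2$. By the inequality $D\le\chi^2$, the symbol $0$ contributes at most
$$\frac{\mathrm{Var}\,\bar P(x_2=0\mid x_3)}{\bar P(x_2=0)}\le2(p^3+\eta^2)\le p^2.$$
Therefore
$$I(\bar P_{23})\le t\log\frac1{R(E)}+2p^2.\tag{15}$$

Under $Q$, each nonzero value of $x_1$ determines $x_4$, and $Q(x_4=v)\le R(v)+t$. Hence $I(Q_{14})\ge t\log\frac1{R(v)+t}$, where $R(v)$ is the same for all vertices. It follows that
$$G_{23,14}(Q)\le2p^2+t\log\Big(1-\frac1{2L}+\eta\Big)\le2p^2-\frac t{4L}<0.$$
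By Lemma 3(a),
$$J_{23,14}\le13Np^2\log(2N).\tag{16}$$

*Step 3 (No cover exists).* Suppose $D(Q\|\bar P)\le p/64$. By (1), both $Q(x_2=\circ)$ and $Q(x_3=\circ)$ are at least $p/8$. Put $t':=Q(x_2=*)$. Let $\nu$ be the law of $x_3$ given $x_2=*$, and let $R'$ be the law of $x_4$ given $x_2\ne*$. Terms multiplied by $t'$ are omitted if $t'=0$.

Condition on the indicator of $x_2=*$, and apply (3) to the pair $(\circ,\circ)$ on the event $x_2\ne*$. This gives
$$I(Q_{23})\ge t'D(\nu\|Q_3)+p^2/64.\tag{17}$$

By (1), $Q_3(f)\le R(f)+\sqrt p$ for $f\in E$, and $R'(v)\ge R(v)-t-\sqrt p/8\ge R(v)-\sqrt p$ for $v\in V$. The relative errors are at most $4N^2\sqrt p\le1/(4L)$. Thus
$$\frac{Q_3(f)}{R'(v)}\le\frac2{2L-1}\cdot\frac{4L+1}{4L-1}\le\frac1{L-1}.\tag{18}$$

For $1\le j\le\ell$, let $q_j$ be the law of $x_4$ given $x_1=j$. It is a distribution on $V$, chosen arbitrarily if $Q(x_1=j)=0$. For an edge $f$, put $w(f):=\max_j\sum_{v\in f}q_j(v)$. If one vertex is drawn from each $q_j$, then $f$ is covered with probability at least $w(f)$. No $\ell$ vertices cover all edges, so $\sum_fw(f)\le L-1$.

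Mutual information is at most the average divergence of the conditional laws from any fixed law. We use $R'$, which is also the law of $x_4$ given $x_1=0$. On the event $x_2=*$, the vertex $x_4$ is an endpoint of $x_3$, so $q_{x_1}(x_4)\le w(x_3)$. By (18) and Jensen's inequality,
$$\begin{aligned}I(Q_{14})-t'D(\nu\|Q_3)&\le t'\,\mathbb E_Q\Big[\log\frac{q_{x_1}(x_4)\,Q_3(x_3)}{R'(x_4)\,\nu(x_3)}\ \Big|\ x_2=*\Big]\\&\le t'\,\mathbb E_\nu\log\frac{w(x_3)}{(L-1)\,\nu(x_3)}\ \le\ t'\log\frac{\sum_fw(f)}{L-1}\ \le\ 0.\end{aligned}$$
With (17), this gives $G_{23,14}(Q)\ge p^2/64$. By Lemma 3(c),
$$J_{23,14}\ge p/192.\tag{19}$$

*Step 4 (The gap).* The ratio between the bounds (19) and (16) is at least $p^{-1+1/r}$. Since $k\le p^{-1/r}$,
$$k^\alpha B^{1-\gamma}=O\big(p^{-1+\gamma-\alpha/r}\log(1/p)\big).$$
Fix $r>(\alpha+1)/\gamma$. The right side is then $o(p^{-1+1/r})$ as $N\to\infty$, and $2p\le k^{-\alpha}$. An approximation within $O(k^\alpha B^{1-\gamma})$ would therefore decide all sufficiently large instances of Vertex Cover. ∎

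## References

[1] V. Y. F. Tan, A. Anandkumar, L. Tong and A. S. Willsky, "A large-deviation analysis of the maximum-likelihood learning of Markov tree structures," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011; arXiv:0905.0940.

[2] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Inf. Theory*, vol. 14, no. 3, 1968.

[3] V. Y. F. Tan, A. Anandkumar and A. S. Willsky, "Learning Gaussian tree models: Analysis of error exponents and extremal structures," *IEEE Trans. Signal Process.*, vol. 58, no. 5, 2010.

[4] A. Tandon, V. Y. F. Tan and S. Zhu, "Exact asymptotics for learning tree-structured graphical models with side information: Noiseless and noisy samples," arXiv:2005.04354.

[5] K. E. Nikolakakis, D. S. Kalogerias and A. D. Sarwate, "Optimal rates for learning hidden tree structures," arXiv:1909.09596.

[6] C. Daskalakis and Q. Pan, "Sample-optimal and efficient learning of tree Ising models," arXiv:2010.14864.

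[7] A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran, "Near-optimal learning of tree-structured distributions by Chow-Liu," arXiv:2011.04144.

[8] C. Daskalakis and Q. Pan, "Square Hellinger subadditivity for Bayesian networks and its applications to identity testing," in *Proc. COLT*, 2017.

[9] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, vol. 4, no. 3, 1998.

[10] M. Kovačević, I. Stanojević and V. Šenk, "On the hardness of entropy minimization and related problems," arXiv:1207.1238.

[11] R. Bruno and U. Vaccaro, "Wyner's common information and the common entropy are NP-hard to compute," arXiv:2610.15402.

[12] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272.

[13] L. Schmitt, F. Girardi and L. Burri, "Tumula information and doubly minimized Petz Rényi lautum information," arXiv:2603.17005.

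[14] P. Manurangsi, "Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis," arXiv:1705.03581.

[15] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, no. 3, 2007.

[16] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, no. 2, 1988.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

[18] E. Halperin and R. M. Karp, "The minimum-entropy set cover problem," *Theoret. Comput. Sci.*, vol. 348, 2005.

[19] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, Plenum, 1972.
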